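# WHAT A SMOOTHNESS P-VALUE IS WORTH FOR SEMI-SUPERVISED LEARNING ON GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laplacian smoothness measure can be checked by comparing the true labels of a graph with random ones. We determine what this check implies for predicting binary labels under logarithmic loss, when the $n$ nodes are labeled in uniformly random order. If the labels have bootstrap p-value $p$, a polynomial-time learner gains at least $\log(1/p)-o(n)$ in expectation over a predictor that ignores the graph. This holds for every graph with nonnegative weights and every labeling, and no learner can guarantee more than $\log(1/p)$ on all labelings that smooth. Under the randomized exponential time hypothesis, the permutation p-value cannot be attained in this way. The proof shows that the log partition function of any binary log-supermodular model can be estimated within $\epsilon n$ by a number of submodular minimizations that depends only on $\epsilon$.

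## 1. Introduction

Graph-based learning methods predict missing labels by favoring labelings that change little across edges. Before relying on such a method, one would like to know whether the labels are smooth, and how much their smoothness is worth.

Xu [2010] approached the first question by comparing the Laplacian score of the true labels with the scores of random labels, and summarized the comparison in a $z$-score. That report closes with an unexplained observation: of two smoothness measures, the one with the better $z$-score may predict worse.

We answer the second question for binary labels revealed in random order, up to an error of $o(n)$ in the total logarithmic loss. The value of smoothness is $\log(1/p)$, where $p$ is the probability that a bootstrap labeling is at least as smooth as the truth. It is easy to see that no larger gain can be guaranteed. Our main result, Theorem 4.10, is that a polynomial-time learner obtains this gain. It needs no condition on the degrees and no probability model for the labels.

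The obstacle is computational. The natural learner is the Bayes rule for a ferromagnetic Ising prior. The partition function of this prior can be approximated (Jerrum and Sinclair [1993]), but observing labels of both classes creates external fields of both signs. Relative approximation then becomes equivalent to approximately counting independent sets in bipartite graphs (Goldberg and Jerrum [2007]). No polynomial-time algorithm is known for that problem, called #BIS; see Narang [2026] for recent work. Efficient learners have therefore used substitutes, such as randomized minimum cuts (Blum et al. [2004]), random spanning trees (Cesa-Bianchi et al. [2013]) and zero-temperature limits (Herbster et al. [2015]).

With mixed fields, the log partition function has a tractable upper bound from random perturbations (Hazan and Jaakkola [2012]; Shpakova and Bach [2016]). It also has a tractable lower bound from the Bethe approximation (Ruozzi [2012]; Weller and Jebara [2014]). Both can be wrong by a constant per node. An arbitrarily small error per node is available for special classes, such as dense graphs (Jain et al. [2018]). Theorem 4.7 achieves it for every binary log-supermodular model, and turns the approximation into a learner. We know of no earlier polynomial-time result of this kind, even for Ising models on general graphs.

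Section 2 fixes notation. Section 3 shows how a $z$-score can mislead and gives the upper limit on the gain. Section 4 constructs the learner, and then shows that the bootstrap cannot be replaced by permutations under a standard complexity assumption. One tail estimate is proved in the Appendix.

## 2. Background

Let $G$ have node set $V$, with $|V|=n\ge2$, and symmetric weights $w_{uv}\ge0$. The cut weight of a labeling $y\in\{0,1\}^V$ is

$$\Phi(y)=\sum_{u<v}w_{uv}\mathbf 1\{y_u\ne y_v\}.$$

Put $\sigma=2y-1$. The unnormalized Laplacian score of $\sigma$ is $4\Phi(y)$. The normalized score is a constant plus $4\Phi(y)$ computed with the weights $w_{uv}/\sqrt{d_ud_v}$, where $d_u$ is the degree. Results for arbitrary weights therefore cover both measures.

Let $P_\alpha$ be the law of independent Bernoulli($\alpha$) labels, and define

$$p_\alpha(\varphi)=P_\alpha(\Phi\le\varphi),\qquad \varphi\ge 0.$$

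When $\alpha$ is the proportion of ones in $y$, the number $p_\alpha(\Phi(y))$ is the *bootstrap p-value* of $y$. The *permutation p-value* is the fraction of rearrangements of $y$ whose cut weight is at most $\Phi(y)$.

A labeling $y$ is fixed in advance, and the nodes arrive in a uniformly random order $v_1,\dots,v_n$. At step $t$ a learner knows $G$, the earlier nodes with their labels, and $v_t$. It announces a distribution $q_t$ on $\{0,1\}$ and then sees $y_{v_t}$. Set

$$\operatorname{Loss}(y)=\mathbb E\sum_{t=1}^n\log\frac1{q_t(y_{v_t})},\qquad \operatorname{Gain}_\alpha(y)=\log\frac1{P_\alpha(y)}-\operatorname{Loss}(y).$$

The expectation is over the order and the learner's own randomness. The $t$th term is the test loss with $t-1$ randomly labeled nodes. Thus the gain is the area between two learning curves: that of the constant forecast $\alpha$, and that of the learner.

A function $f:\{0,1\}^V\to\mathbb R$ is *supermodular* if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$ for all $x,x'$. Write $Z=\sum_xe^{f(x)}$. A *call* is one maximization of $f$ plus a linear function, possibly with some coordinates fixed. For $f=\log P_\alpha-\beta\Phi$ with $\beta\ge0$, a call is a minimum cut computation.

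Logarithms are natural, $h$ is the binary entropy function, and $C$ denotes absolute constants. Upper bounds on running time count arithmetic operations, including exponentials and logarithms.

## 3. Motivation: Two measures, two rankings

Let $G$ be the disjoint union of a clique on $m$ nodes and a perfect matching on $m$ nodes, where $4\mid m$. Let $s$ be a multiple of 4 with $s\sim m^{7/8}$. Choose $\sigma$ with sum $s$ on the clique and sum $-s$ on the matching, so that every matched pair agrees. Then $\alpha=1/2$. The $z$-score of either measure is $-Q/\operatorname{sd}(Q)$, where $Q=\sum_{u<v}w_{uv}\sigma_u\sigma_v$ with the corresponding weights.

For the unnormalized measure, $Q=s^2/2$ and $\operatorname{var}(Q)=m^2/2$, so $z\asymp-m^{3/4}$. A random labeling is at least as smooth if its clique sum exceeds $s+\sqrt m$ and at least half of its pairs agree. Hence $\log(1/p)=O(m^{3/4})$.

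For the normalized measure, $Q\sim m/2$ and $\operatorname{var}(Q)\sim m/2$, so $z\asymp-m^{1/2}$. A random labeling can be as smooth only if the clique or the matching contributes at least $m/4$ to $Q$. Hoeffding's inequality gives $\log(1/p)\asymp m$.

The $z$-score thus prefers the first measure, while the p-value prefers the second. The following elementary bound shows that smoothness under the first measure guarantees only a vanishing gain per node.

**Proposition 3.1.** *For every learner, every $\alpha\in(0,1)$ and every $\varphi\ge0$,*

$$\min_{y:\,\Phi(y)\le\varphi}\operatorname{Gain}_\alpha(y)\le\log\frac1{p_\alpha(\varphi)}.$$

**Proof.** Run the learner, drawing each label from its own forecast. This produces $y$ with probability $q(y)=\mathbb E\prod_tq_t(y_{v_t})$. By Jensen's inequality,

$$q(y)\ge e^{-\operatorname{Loss}(y)}.\tag{1}$$

Since $q$ has total mass one, some $y$ with $\Phi(y)\le\varphi$ satisfies $q(y)\le P_\alpha(y)/p_\alpha(\varphi)$. ∎

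The Bayes rule for $P_\alpha(\,\cdot\mid\Phi\le\varphi)$ attains this bound, but it requires counting cuts. We now show how to approach the bound efficiently.

## 4. Attaining the p-value

### 4.1. Preliminaries

We use two published theorems.

**Theorem 4.1** (Lovász [1983]). *If $f$ is supermodular, then*

$$\hat f(x)=\int_0^1f(\mathbf 1\{x>\theta\})\,d\theta$$

*is a concave extension of $f$ to $[0,1]^V$. Here the indicator is taken coordinatewise.*

The *random-cluster model* with parameter $\pi$ gives a set $A$ of open edges a probability proportional to $(\pi/(1-\pi))^{|A|}2^{c(A)}$, where $c(A)$ counts connected components.

**Theorem 4.2** (Guo and Jerrum [2018]). *Let $0<\pi\le1/2$, and consider a graph with at most $N\geq2$ nodes and at most $N$ edges. The lazy single-edge Metropolis chain for the random-cluster model has spectral gap at least $(\pi/N)^{C}$.*

Fix an integer $K\ge3$ and put $\eta=(\log K)/\sqrt K$, so that $1/K\le\eta$. Let $L$ be uniform on the *noise values*

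$$\ell_j=K\big[h(j/K)-h((j-1)/K)\big],\qquad j=1,\dots,K.$$

This is a discretized logistic variable, with $|L|\le1+\log K$.

**Lemma 4.3.** *For every event $A$ and every $a\in\mathbb R$,*

$$\mathbb E[L\mathbf 1_A]\le h(\mathbb P(A)),\qquad \mathbb E(a+L)_+\ge\log(1+e^a)-2/K.$$

**Proof.** The $\ell_j$ decrease, and the first $j$ of them sum to $Kh(j/K)$. So $\mathbb E[L\mathbf 1_A]$ is at most the piecewise linear interpolant of $h$ at $\mathbb P(A)$. This interpolant lies below $h$.

Likewise, $\mathbb E(a+L)_+$ is the maximum of $a\rho+h(\rho)$ over $\rho\in\{0,1/K,\dots,1\}$. With $u=e^a/(1+e^a)$,

$$\log(1+e^a)-a\rho-h(\rho)=\mathrm{KL}(\rho\,\|\,u)\le\frac{(u-\rho)^2}{u(1-u)}.$$

If $u\le1/2$, the choice $\rho=\lfloor Ku\rfloor/K$ makes the right side at most $2/K$. The other case is symmetric. ∎

### 4.2. Supermodular priors

Throughout this subsection, $f$ is supermodular. Suppose that a player assigns labels one node at a time, seeing the noise $L_v$ just before choosing $x_v$, and finally receives $f(x)+L\cdot x$. With logistic noise, the best expected reward is $\log Z$ (Hazan and Jaakkola [2012]). A player who sees all the noise in advance needs only one call, but earns too much. We will charge that player for using the future.

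Such charges are standard in stochastic programming (Rockafellar and Wets [1991]; Brown et al. [2010]). Computing iterates by nested simulation also has precedents (Chen and Goldberg [2018]; Zhang and Jaillet [2025]). Two further facts make the method work here. An entropy inequality bounds the profit from slight use of the future, whatever the size of $f$. Exchangeability then keeps the number of simulations independent of $n$.

A *scenario* is a sequence $S=((v_1,L_{v_1}),\dots,(v_n,L_{v_n}))$, consisting of a uniform ordering of $V$ and independent copies of the noise. From now on $L$ denotes the vector $(L_v)$. Let $\mathcal F_i$ be generated by the first $i$ entries of $S$. For random vectors indexed by $V$, put $\langle a,b\rangle=\mathbb E[a\cdot b]$ and $\|a\|^2=\langle a,a\rangle$. The formula

$$(\Pi a)_{v_i}=\mathbb E[a_{v_i}\mid\mathcal F_i]$$

defines an orthogonal projection.

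**Lemma 4.4.** *If $x\in[0,1]^V$ is a function of the scenario, then*

$$\mathbb E[\hat f(x)+L\cdot x]\le\log Z+(\log K)\sqrt n\,\|x-\Pi x\|+n/K.$$

**Proof.** Fix $\theta\in(0,1)$, and let $X=\mathbf 1\{x>\theta\}$ and $X'=\mathbf 1\{\Pi x>\theta\}$. Write $H$ for entropy and $I$ for mutual information. The Gibbs variational inequality gives $\mathbb Ef(X)+H(X)\le\log Z$. By the chain rule,

$$\begin{aligned}H(X)=I(X;S)&\ge\sum_iI(X_{v_i};L_{v_i}\mid\mathcal F_{i-1},v_i)\\&=\sum_i\big[H(X_{v_i}\mid\mathcal F_{i-1},v_i)-H(X_{v_i}\mid\mathcal F_i)\big].\end{aligned}$$

The first term in brackets is at least $\mathbb E[L_{v_i}X_{v_i}]$, by Lemma 4.3 applied conditionally. Since $X'_{v_i}$ is $\mathcal F_i$-measurable, Fano's inequality bounds the second term by $h(\rho_i)$, where $\rho_i=\mathbb P(X_{v_i}\ne X'_{v_i})$. Also, $h(\rho)-\rho\log K\le\log(1+1/K)\le 1/K$. Therefore

$$\mathbb E[f(X)+L\cdot X]\le\log Z+(\log K)\sum_i\rho_i+n/K.$$

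Integrate over $\theta$. The integral of $\sum_i\rho_i$ is $\mathbb E\sum_v|x_v-(\Pi x)_v|$, which is at most $\sqrt n\|x-\Pi x\|$. ∎

We next construct the charges. Let $\mathcal P_0$ consist of the single interval $\{1,\dots,n\}$. Obtain $\mathcal P_{k+1}$ by splitting each interval $I\in\mathcal P_k$ into at most $K$ intervals of length at most $\lceil|I|/K\rceil$. Let $e_k(i)$ be the right endpoint of the interval of $\mathcal P_{k+1}$ that contains $i$. Define further orthogonal projections by

$$(\Pi_ka)_{v_i}=\mathbb E[a_{v_i}\mid\mathcal F_{e_k(i)}].$$

Given a scenario $S$, we generate random vectors $\lambda^k$ and $X^k$ recursively, starting from $\lambda^0=0$.

1. Let $X^k$ maximize $f(x)+(L-\lambda^k)\cdot x$ over $\{0,1\}^V$. Ties are broken by a fixed rule that depends only on this objective.
2. For each right endpoint $e$ of $\mathcal P_{k+1}$, keep the first $e$ entries of $S$ and resample the rest. Run the construction on this new scenario with fresh randomness, up to its own $X^k$. Call the result $X^{k,e}$.
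3. Set $\tilde X^k_{v_i}=X^{k,e_k(i)}_{v_i}$, and put
$$g^k=X^k-\tilde X^k,\qquad\lambda^{k+1}=\lambda^k+\eta g^k.$$

If $c_k$ calls produce $X^k$, then $c_0=1$ and $c_{k+1}\le(1+K^{k+1})c_k+1\le K^{k+2}c_k$. Hence

$$c_k\le K^{K^2}\qquad(k<K).\tag{2}$$

**Lemma 4.5.** *For every $k$,*

$$\Pi\lambda^k=0,\qquad\langle\lambda^k,\tilde X^k\rangle=0,\qquad\|\Pi_kX^k-\Pi X^k\|^2\le n/K.$$

**Proof.** Given $S$, the vector $\tilde X^k$ is independent of $(\lambda^k,X^k)$ and has mean $\Pi_kX^k$. In particular, $\Pi_kg^k=0$. The partitions are nested, so $\Pi_k\Pi_j=\Pi_k$ for $j\le k$, and $\Pi\Pi_k=\Pi$. It follows that $\Pi_k\lambda^k=0$ and $\Pi\lambda^k=0$. Moreover,

$$\langle\lambda^k,\tilde X^k\rangle=\langle\lambda^k,\Pi_kX^k\rangle=0.$$

For the last assertion, we claim that the law of $(\lambda^k,X^k)$ given $S$ is unchanged when the entries of $S$ are permuted within the intervals of $\mathcal P_k$. This holds for $k=0$, since $X^0$ depends only on the vector $L$. Suppose it holds for $k$, and take a permutation within the intervals of $\mathcal P_{k+1}$. It leaves each node in the same interval. It also acts on $S$, and on each prefix retained in step 2, by a permutation within the intervals of $\mathcal P_k$. So it preserves the joint conditional law of $(\lambda^k,X^k,\tilde X^k)$, which proves the claim for $k+1$.

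Fix $I\in\mathcal P_k$. For $i\le j$ in $I$, the claim shows that

$$m(j)=\mathbb E\Big[\big(\mathbb E[X^k_{v_i}\mid\mathcal F_j]\big)^2\Big]$$

does not depend on $i$. The function $m$ is nondecreasing on $I$, with values in $[0,1]$. By orthogonality of martingale increments, position $i$ contributes $m(e_k(i))-m(i)$ to $\|\Pi_kX^k-\Pi X^k\|^2$.

An interval $[a,b]\subseteq I$ of $\mathcal P_{k+1}$ therefore contributes at most $(b-a)(m(b)-m(a))$, and $b-a\le|I|/K$. The whole of $I$ contributes at most $|I|/K$. Summing over $I$ finishes the proof. ∎

Let $\kappa$ be uniform on $\{0,\dots,K-1\}$, independently of everything else. Put $\lambda=\lambda^\kappa$ and

$$W_0=\mathbb E\max_x\big[f(x)+(L-\lambda)\cdot x\big].$$

**Lemma 4.6.** $W_0\le\log Z+3\eta n$.

**Proof.** All sums run over $0\le k<K$. Let

$$\bar x=\frac1K\sum_k\mathbb E[X^k\mid S],\qquad\bar g=\frac1K\sum_kg^k,\qquad s=\frac{\|\bar g\|}{\sqrt n}.$$

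Lemma 4.5 gives $\langle\lambda^k,X^k\rangle=\langle\lambda^k,g^k\rangle$. Expanding $\|\lambda^{k+1}\|^2$ and using $\|g^k\|^2\le n$, we obtain

$$\frac1K\sum_k\langle\lambda^k,X^k\rangle=\frac{\|\lambda^K\|^2-\eta^2\sum_k\|g^k\|^2}{2\eta K}\ge\frac n2(\eta Ks^2-\eta).$$

By Theorem 4.1, $K^{-1}\sum_k\mathbb Ef(X^k)\le\mathbb E\hat f(\bar x)$. Hence

$$W_0\le\mathbb E[\hat f(\bar x)+L\cdot\bar x]-\frac n2(\eta Ks^2-\eta).\tag{3}$$

Since $\mathbb E[\bar g\mid S]=\bar x-K^{-1}\sum_k\Pi_kX^k$, Lemma 4.5 also gives

$$\|\bar x-\Pi\bar x\|\le\sqrt n\,(s+K^{-1/2}).$$

Applying Lemma 4.4 in (3), we find

$$\frac{W_0-\log Z}{n}\le\Big(s\log K-\frac{\eta Ks^2}2\Big)+\eta+\frac1K+\frac\eta2.$$

The term in parentheses is at most $(\log K)^2/(2\eta K)=\eta/2$. ∎

It remains to turn $W_0$ into forecasts that are good for every labeling, including those that are unlikely under $e^f/Z$. We use a potential function, in the manner of the relaxations of Rakhlin and Sridharan [2016].

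**Theorem 4.7.** *Let $f:\{0,1\}^V\to\mathbb R$ be supermodular, and let $0<\epsilon<1$.*

*(a) Using $\exp(C\epsilon^{-5})$ calls, one can estimate $\log Z$ within $\epsilon n$ with probability at least $0.9$.*

*(b) There is a learner, using $\exp(C\epsilon^{-5})n^3$ calls, such that*

$$\operatorname{Loss}(y)\le\log Z-f(y)+\epsilon n\qquad\text{for every }y\in\{0,1\}^V.$$

*In both parts, the remaining work is polynomial in $n$ and the number of calls.*

**Proof.** Take the least $K\geq3$ with $7\eta\le\epsilon$. Then $K^{K^2}\le\exp(C\epsilon^{-5})$. For a possible prefix $S_t$ of length $t$ and labels $b=(b_1,\dots,b_t)$, define

$$W_t(S_t;b)=\mathbb E\Big[\max_{x:\ x_{v_i}=b_i\ (i\le t)}\Big\{f(x)+\sum_{i>t}(L_{v_i}-\lambda_{v_i})x_{v_i}\Big\}\ \Big|\ S_t\Big].\tag{4}$$

The labels $b$ are parameters and play no part in generating $\lambda$. For $t=0$ this is $W_0$. For $t=n$ it is the value of $f$ at the specified labeling.

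Fix $S_{t-1}$ and $b\in\{0,1\}^{t-1}$. For a remaining node $v$ and $c\in\{0,1\}$, let

$$a_c(v)=\min_jW_t\big(S_{t-1},(v,\ell_j);\,b,c\big).$$

In the formula for $W_{t-1}$, condition on $\mathcal F_t$ and move the maximum over $x_{v_t}$ outside that conditional expectation. This can only decrease the value. Because $\mathbb E[\lambda_{v_t}\mid\mathcal F_t]=0$, we get

$$\begin{aligned}W_{t-1}(S_{t-1};b)&\ge\mathbb E_{v,L_v}\max_{c\in\{0,1\}}\big[cL_v+W_t(S_{t-1},(v,L_v);b,c)\big]\\&\ge\mathbb E_v\log\big(e^{a_0(v)}+e^{a_1(v)}\big)-2/K.\end{aligned}\tag{5}$$

Here $v$ is uniform among the remaining nodes, and the second step uses Lemma 4.3.

The variable inside (4) can be simulated with at most $K^{K^2}+1$ calls, by (2). It differs from the constrained maximum of $f$ by at most $n(1+\log K+\eta K)\le2nK$. Its standard deviation is therefore at most $2nK$.

*(a)* Backward induction in (5) gives

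$$W_t(S_t;b)\ge\log\sum_{x:\ x_{v_i}=b_i\ (i\le t)}e^{f(x)}-\frac{2(n-t)}K.$$

Together with Lemma 4.6, this yields $|W_0-\log Z|\le3\eta n$. By Chebyshev's inequality, the mean of $40K^3$ simulations is within $\eta n$ of $W_0$ with probability at least $0.9$.

*(b)* The learner maintains a prefix made of the nodes that have arrived and noise values of its own choosing. Let $b$ be the labels seen so far. When $v_t$ arrives, the learner estimates each of the $2K$ numbers

$$W_t(S_{t-1},(v_t,\ell_j);b,c)$$

from $16n^2K^6$ fresh simulations. The largest absolute error $\xi_t$ satisfies $\mathbb E\xi_t\le1/K$.

Let $\hat a_c$ be the smallest estimate for label $c$. The forecast is

$$q_t(c)=\frac{e^{\hat a_c}}{e^{\hat a_0}+e^{\hat a_1}}.$$

After seeing $c=y_{v_t}$, the learner appends $v_t$ and the noise value that gave $\hat a_c$. Writing $W_t$ for the potential along this run, we have

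$$\log\frac1{q_t(y_{v_t})}\le\log\big(e^{a_0(v_t)}+e^{a_1(v_t)}\big)-W_t+2\xi_t.$$

Inequality (5) holds for every prefix and every $b$. Given the learner's past, $v_t$ is uniform among the remaining nodes. So the expected loss at step $t$ is at most $\mathbb E[W_{t-1}-W_t]+4/K$. Summing over $t$ gives

$$\operatorname{Loss}(y)\le W_0-f(y)+4n/K\le\log Z-f(y)+7\eta n.\qquad∎$$

The theorem covers ferromagnetic Ising models with arbitrary external fields, and hence priors that include evidence from node covariates. It also has a consequence for counting.

**Corollary 4.8.** *For $0<\epsilon<1$, the logarithm of the number of independent sets in any bipartite graph can be estimated within a factor $1\pm\epsilon$, with probability at least $0.9$, using $\exp(C\epsilon^{-5})$ minimum cut computations.*

**Proof.** Encode membership in the set by $x_u=1$ on the left side and by $x_v=0$ on the right side. Let

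$$f(x)=-\big(n+\log(10/\epsilon)\big)\sum_{uv}x_u(1-x_v),$$

where the sum is over edges. This function is supermodular, and a call is a directed minimum cut computation. Its $Z$ exceeds the number of independent sets by at most $\epsilon/10$. That number is at least $2^{n/2}$, so Theorem 4.7(a) with accuracy $\epsilon/10$ suffices. ∎

### 4.3. Bootstrap p-values

Let

$$\psi_\alpha(\beta)=\log\sum_xP_\alpha(x)e^{-\beta\Phi(x)}.$$

Theorem 4.7 provides a gain close to $-\beta\Phi(y)-\psi_\alpha(\beta)$, which is the exponent in a Chernoff bound for the p-value. The next lemma says that the best such bound loses little. Its proof is in the Appendix.

**Lemma 4.9.** *For all nonnegative weights, all $\alpha\in[1/n,1-1/n]$ and all $\varphi\ge0$, there is $\beta\ge0$ with*

$$\beta\varphi+\psi_\alpha(\beta)\le\log p_\alpha(\varphi)+C\sqrt n\log n.$$

**Theorem 4.10.** *For each $0<\epsilon<1$ there is a learner with running time $\exp(C\epsilon^{-5})n^C$ and the following property. For every graph with nonnegative weights, every $y\in\{0,1\}^V$ revealed in uniformly random order, and every $\alpha\in\{1/n,\dots,(n-1)/n\}$,*

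$$\operatorname{Gain}_\alpha(y)\ge\log\frac1{p_\alpha(\Phi(y))}-\epsilon n-C\sqrt n\log n.$$

*The learner is given neither $\alpha$ nor $\Phi(y)$. In particular, a single polynomial-time learner has error term $O(n/(\log n)^{1/5})$.*

**Proof.** Let $B$ consist of $0$ and the numbers $j/(n^2w_{uv})$, for $w_{uv}>0$ and $1\le j\le n^3$. For each $\alpha$ in the statement and each $\beta'\in B$, run the learner of Theorem 4.7(b) with $f=\log P_\alpha-\beta'\Phi$. There are at most $n^6$ such learners.

Average their forecasts, weighting each learner by the product of the probabilities it gave to the earlier labels. The product of the averaged forecasts equals the average of the individual products. Hence, for every $\alpha$ and $\beta'$,

$$\operatorname{Gain}_\alpha(y)\ge-\beta'\Phi(y)-\psi_\alpha(\beta')-\epsilon n-6\log n.\tag{6}$$

Take $\beta$ from Lemma 4.9 with $\varphi=\Phi(y)$, and let $\beta'$ be the largest element of $B$ not exceeding $\beta$. If $\beta w_{uv}\le n$, then $(\beta-\beta')w_{uv}\le n^{-2}$. Otherwise $\beta'w_{uv}\ge n$. For every $x$ it follows that

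$$e^{-\beta'\Phi(x)}\le e^{1-\beta\Phi(x)}+e^{-n}.$$

The constant labelings give $e^{\psi_\alpha(\beta)}\ge2^{-n}$, so $\psi_\alpha(\beta')\le\psi_\alpha(\beta)+2$. Since also $\beta'\Phi(y)\le\beta\Phi(y)$, the bound follows from (6) and Lemma 4.9. For the last assertion, take $\epsilon=\frac12(\log n)^{-1/5}$. ∎

By Proposition 3.1, this guarantee is optimal up to $o(n)$ on every graph and at every level of smoothness. In the example of Section 3, the normalized measure therefore guarantees a gain proportional to $n$, although it has the worse $z$-score.

### 4.4. Permutation p-values

Xu [2010] uses permutations in the experiments and the bootstrap in the $z$-score. The experiments also find labels that are much rougher than random. It is natural to ask whether Theorem 4.10 extends to permutations, or to the upper tail.

The *randomized exponential time hypothesis* asserts that, for some $c>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma (Impagliazzo et al. [2001]) and the standard linear-size reductions, it implies the same assertion for maximum cut on $N$ nodes.

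**Proposition 4.11.** *Assume this hypothesis. There is $\epsilon>0$ for which no polynomial-time learner satisfies*

$$\operatorname{Gain}_{1/2}(y)\ge\log(1/p(y))-\epsilon n$$

*on all sufficiently large unweighted graphs, in either of the following cases:*

*(a) $y$ ranges over balanced labelings, and $p(y)$ is the permutation p-value;*

*(b) $y$ ranges over all labelings, and $p(y)=P_{1/2}(\Phi\ge\Phi(y))$.*

**Proof.** In case (a), suppose that $M$ balanced labelings have minimum cut weight among balanced labelings. Each has $p(y)=M/\binom n{n/2}$. The assumed guarantee gives

$$\operatorname{Loss}(y)\le\log M+\epsilon n+\log(n+1).$$

By (1), drawing labels from the learner's forecasts produces a minimum bisection with probability at least $e^{-\epsilon n}/(n+1)$. Repeating and keeping the best bisection solves the problem in time $e^{\epsilon n}n^{O(1)}$.

Maximum cut on $N$ nodes reduces to minimum bisection on $2N$ nodes: add $N$ isolated nodes and take the complement graph. For small $\epsilon$, this contradicts the hypothesis.

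In case (b), the same argument produces a maximum cut directly, with probability at least $e^{-\epsilon n}$. ∎

## 5. Conclusion

For binary labels revealed in random order, Laplacian smoothness guarantees a gain of $\log(1/p)$ in logarithmic loss, where $p$ is the bootstrap p-value. All but $o(n)$ of this gain can be obtained in polynomial time. This puts the normalized and unnormalized measures on a common scale. It also gives a reason why a $z$-score can rank them wrongly: a visible gain per node corresponds to an exponentially small tail probability, which the mean and variance do not determine.

The result has three limitations. Its dependence on $\epsilon$ is too large for practical use. It says nothing when $\log(1/p)$ is smaller than the error term. Finally, Corollary 4.8 approximates the logarithm of a count, and does not settle the relative approximation of #BIS.

## APPENDIX

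### A.1. Proof of Lemma 4.9

The idea is the familiar link between slow mixing and a gap in the distribution of the energy (Gore and Jerrum [1999]). We use it in reverse, through Theorem 4.2.

Write $p=p_\alpha(\varphi)$, and note that $p\ge2^{-n}$. The choice $\beta=0$ handles bounded $n$ and the case $p\ge1/2$. So assume that $n$ is large and $p<1/2$.

Let $\mu\propto P_\alpha e^{-\beta\Phi}$. The probability $\mu(\Phi\le\varphi)$ is continuous in $\beta$ and tends to one as $\beta\to\infty$. Choose $\beta$ so that it equals $1/2$. Put $J=\beta w$, $\mathcal E=\beta\Phi$ and $c=\beta\varphi$. We will find absolute constants $C_0,C_1$ such that, with $r=C_1\sqrt n\log n$,

$$\mu(c-4r\le\mathcal E\le c)\ge\tfrac12n^{-C_0}.\tag{7}$$

This proves the lemma, because

$$p=e^{\psi_\alpha(\beta)}\,\mathbb E_\mu\big[e^{\mathcal E}\mathbf 1\{\mathcal E\le c\}\big]\ge\tfrac12n^{-C_0}e^{\psi_\alpha(\beta)+c-4r}.$$

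If $\mu(\mathcal E<c-4r)<1/4$, then (7) is immediate. We may therefore assume

$$\mu(\mathcal E<c-4r)\ge1/4,\qquad\mu(\mathcal E>c)=1/2.\tag{8}$$

Add a node $o$, joined to every node with coupling $|\log(\alpha/(1-\alpha))|\le\log n$. Give each labeling of $V\cup\{o\}$ a probability proportional to the exponential of minus its total cut coupling. By symmetry under flipping all labels, $\mathcal E$ has the same law as before. We keep the name $\mu$ for this model. The energies below never include edges at $o$.

*Step 1: Reducing the total coupling.* Let $D=(C_0+2)\log n$. Choose a coordinatewise maximal $J'$ with $0\le J'\le J$ and

$$\sum_{\{u,v\}\subseteq U}J'_{uv}\le D(|U|-1)\qquad\text{for all nonempty }U\subseteq V.$$

Call $U$ *tight* if equality holds. The left side is supermodular in $U$, so the union of two intersecting tight sets is tight. Thus the maximal tight sets are disjoint. By maximality of $J'$, every pair with $J'_{uv}<J_{uv}$ lies in one of them.

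On a tight set $U$, the vector $J'/D$ satisfies the constraints of the spanning tree polytope. It is therefore a convex combination of indicator vectors of spanning trees (Edmonds [1971]). By convexity, as in Wainwright et al. [2005], the partition function of $U$ in isolation is at most $2(1+e^{-D})^{|U|-1}$. In that isolated model, the labels on $U$ are constant with probability at least $1-|U|e^{-D}$.

The indicator of this event is a nonnegative combination of products of spins. By Griffiths' inequality, expectations of such products do not decrease when nonnegative couplings are added (Kelly and Sherman [1968]).

Let $\mu'$ and $\mathcal E'$ be the full model and the energy with $J'$ in place of $J$. Under $\mu'$, all maximal tight sets are constant with probability at least $1-ne^{-D}$. On that event $\mathcal E=\mathcal E'$ and $\mu(x)\ge\mu'(x)$, since $\mu$ has the smaller partition function. Hence the law of $\mathcal E$ under $\mu$ and that of $\mathcal E'$ under $\mu'$ differ in total variation by at most $n^{-C_0-1}$.

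*Step 2: Passing to a random-cluster model.* Round $J'$ and the couplings at $o$ down to multiples of $\theta=1/(100n^2)$. Write $J''$ and $\mathcal E''$ for the resulting couplings within $V$ and their energy. Every probability changes by a factor between $e^{-0.01}$ and $e^{0.01}$, and $|\mathcal E''-\mathcal E'|\le1$.

Choose $\pi\in(0,1/2)$ with

$$\frac{2(1-\pi)}{1+(1-\pi)^2}=e^{-\theta}.$$

Then $\pi\asymp1/n$. Replace each coupling $k\theta$ by $k$ paths of length two through new nodes. Give each new edge weight $1$ when its endpoints agree and $1-\pi$ otherwise. Summing over the new labels recovers the rounded model. The new graph is simple, and for large $n$ it has at most $n^4$ nodes and at most $n^4$ edges.

Open each agreeing edge independently with probability $\pi$. The open edges follow the random-cluster model with parameter $\pi$ (Edwards and Sokal [1988]). Given the labels on $V\cup\{o\}$, the paths are independent. A path is fully open with probability

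$$\frac{\pi^2}{1+(1-\pi)^2}=1-e^{-\theta}$$

if its ends agree, and with probability zero otherwise.

Let $N$ count the fully open paths with both ends in $V$, and put

$$T=\sum_{u<v}J''_{uv}-\frac{\theta}{1-e^{-\theta}}N.$$

Changing one edge changes $T$ by at most 2. Given the labels on $V\cup\{o\}$, the mean of $T$ is $\mathcal E''$ and its variance is at most $2Dn$. For $C_1$ large enough in terms of $C_0$, Bernstein's inequality gives

$$\mathbb P(|T-\mathcal E''|>r/2)\le n^{-C_0-1}.\tag{9}$$

*Step 3: Crossing the gap.* Let $A=\{T<c-2r\}$. By (8), (9) and the comparisons above, both $A$ and its complement have probability at least $1/5$.

Run the chain of Theorem 4.2 in stationarity. By the variational formula for the spectral gap, it moves from $A$ to $A^c$ in one step with probability at least the gap times $\mathbb P(A)\mathbb P(A^c)$. Any such move starts at a state with $|T-(c-2r)|\le2$. Therefore

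$$\mathbb P\big(|T-(c-2r)|\le2\big)\ge n^{-C_0}.$$

This determines $C_0$. It depends only on the constant in Theorem 4.2, the size bound $n^4$ and the relation $\pi\asymp1/n$, so its use in defining $D$ is not circular.

Finally, apply (9), undo the rounding, and use the total variation bound of Step 1. For large $n$ this gives

$$\mu\big(|\mathcal E-(c-2r)|\le r\big)\ge e^{-0.01}\big(n^{-C_0}-n^{-C_0-1}\big)-n^{-C_0-1}\ge\tfrac12n^{-C_0},$$

which implies (7). ∎
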